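# Quantum Cluster Assignment with an Unknown Low-Rank Covariance: Tight Query Bounds and a Speedup of Power 8/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum expectation-maximization algorithm of Miyahara, Aihara and Lechner handles clusters that differ in covariance, at a cost at least quadratic in the dimension $d$. We determine how far this cost can be lowered when the goal is the label of one data point. We use a high-dimensional version of their second example: an equal mixture of two centered Gaussians, one spherical and one stretched by a constant factor along $r$ unknown directions. Suppose that there are $N\ge Cd$ samples and that $C\le r\le d/\ln^5(Nd)$, for a large constant $C$. Up to powers of $\ln(Nd)$, the optimal number of queries to the data entries is $d/\sqrt r$ for quantum algorithms and $\min\{d^2,d^3/r^2\}$ for classical ones. At $r=\sqrt d$ this is $d^{3/4}$ against $d^2$. Both lower bounds are unconditional and allow adaptive queries.

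## I. INTRODUCTION

The $q$-means algorithm [1] performs a noisy $k$-means iteration in time polylogarithmic in the number $N$ of data points. Miyahara, Aihara and Lechner [2] extended it to Gaussian mixture models (GMMs), as did Kerenidis, Luongo and Prakash [3]. The case for this extension in Ref. [2] rests on two examples whose clusters have nearby means and different covariances, and its figure of merit is the rate of correct labels. The resulting q-EM algorithm reads out the covariance matrices by tomography, so each iteration costs at least order $d^2$.

Classical sampling methods [4] have since changed the comparison. An approximate $k$-means iteration has a classical algorithm with logarithmic dependence on $N$ [5], and for assignment by distance to a centroid the quantum speedup is quadratic [6]. For low-rank singular value transformation, the gap in the Frobenius norm of the input is at most quartic [7]. Chakrabarti, Herman, Kim and Ozgul recently showed that this quartic gap is attained on specially constructed matrices [8].

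Other large speedups are also known. Forrelation gives an exponential separation for distinguishing two Gaussians with known covariances [9]. Planted inference admits quartic speedups over the best known classical algorithms [10]. None of these results determines the cost of clustering independent samples from a mixture whose covariances are unknown.

In this paper, we determine that cost for a family modeled on Example II of Ref. [2]. One cluster is spherical, and the other has about twice the variance in $r$ unknown directions. For $N\ge Cd$ and $C\le r\le d/\ln^5(Nd)$, labeling one point takes

$$
\tilde\Theta\big(d/\sqrt r\big)\ \text{quantum queries},\qquad \tilde\Theta\big(\min\{d^2,\ d^3/r^2\}\big)\ \text{classical queries}
$$

to the entries of the data. For this task, the factor $d^2$ of q-EM is therefore already enough for a classical algorithm. A quantum algorithm can lower it to $d/\sqrt r$ and no further. When $N$ is polynomial in $d$, the speedup is polynomial, and its power reaches $8/3$. To our knowledge, this is the first unconditional superquadratic speedup for clustering a GMM with unknown covariance directions.

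The algorithm combines standard tools: projection onto a singular subspace [11, 12] and amplitude estimation [13]. The main work lies in the lower bounds. The quantum bound uses the polynomial method [14]. The classical bound uses a supermartingale that transfers the usual second-moment expansion in subgraphs [15] to adaptive algorithms, with a logarithmic loss. It is related in spirit to Fourier bounds for decision trees [16] and to matrix–vector lower bounds for spiked matrices [17].

Section II defines the task and gives the classical algorithms. Section III describes the quantum algorithm. Section IV states the main result and analyzes the algorithm, and Sec. V proves the lower bounds. Section VI relates the result to the $\delta$-EM iteration of Ref. [2], and Sec. VII concludes.

## II. CLASSICAL PRELIMINARIES

### A. The mixture and the task

Put $L:=\ln(Nd)$. Throughout, we assume

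$$
N\ge C_0d,\qquad C_0\le r\le d/L^5, \tag{1}
$$

where $C_0$ is a sufficiently large absolute constant. In particular, $d$ and $L$ are large, and $\nu:=1+r/d\le1.01$.

Let $\mathcal A_r$ be the set of positive semidefinite $d\times d$ matrices with rank $r$, trace $r$, and nonzero eigenvalues in $[0.9,1.1]$. For an unknown $A\in\mathcal A_r$, the pairs $(z_i,y_i)$, $i=1,\dots,N$, are independent. The label $z_i$ is uniform in $\{1,2\}$, and

$$
y_i\sim\mathcal N(0,\nu I)\ \text{ if }z_i=1,\qquad y_i\sim\mathcal N(0,I+A)\ \text{ if }z_i=2. \tag{2}
$$

The two components have equal weights, means and total variances. Their condition numbers are at most $2.1$.

An algorithm receives $N,d,r$ and an index $i$, and guesses $z_i$. Its *success rate* is the probability of a correct guess for a uniformly random $i$. This is the expected fraction of correct labels. The points are exchangeable, so we take $i=1$.

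### B. Access to the data

An *entry query* returns a coordinate $y_{ij}$. A quantum algorithm may make such queries in superposition, as with a QRAM. We ignore rounding, since $O(L)$ bits per entry suffice for our algorithms and our lower bounds hold at any precision.

We also allow classical algorithms *magnitude queries*, each of which returns all of $|y_{i1}|,\dots,|y_{id}|$ for a chosen $i$. One such query gives $\|y_i\|$ exactly and allows sampling of $j$ with probability proportional to $y_{ij}^2$. With high probability every $\|y_i\|^2$ lies in $[d/2,4d]$. Rejection sampling then draws $i$ with probability proportional to $\|y_i\|^2$ from $O(1)$ expected magnitude queries.

These queries therefore supply all of sample-and-query access [4], except for the exact value of the single number $\sum_i\|y_i\|^2$.

### C. Two classical classifiers

Let $n=\lceil C_1d\rceil<N$ for a large constant $C_1$. Let $X$ be the matrix with rows $y_2,\dots,y_{n+1}$, and put $H:=X^\intercal X/n$. Let $P$ project onto the top $r$ eigenvectors of $H$.

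**Lemma 1.** *Except with probability $e^{-cr}+2e^{-d}$, the top $r$ eigenvalues of $H$ are at least $1.44$, the others are at most $1.01$, and*

$$
\|Py_1\|\le1.1\sqrt r\ \text{ if }z_1=1,\qquad \|Py_1\|\ge1.3\sqrt r\ \text{ if }z_1=2. \tag{3}
$$

*Proof.* We have $\mathbb EH=\frac{1+\nu}2I+\frac12A$. By Eq. (C1), $\|H-I-A/2\|\le0.01$ except with probability $2e^{-d}$. Weyl's inequality gives the eigenvalue bounds. It also follows that $v^\intercal Av\ge0.86$ for every unit vector $v$ in the range of $P$.

The point $y_1$ is independent of $P$. Hence $\|Py_1\|^2$ has law $\nu\chi_r^2$ if $z_1=1$, and stochastically dominates $1.86\chi_r^2$ if $z_1=2$. The $\chi^2$ tail bounds give Eq. (3). ∎

Comparing $\|Py_1\|$ with $1.2\sqrt r$ thus finds $z_1$ with $O(d^2)$ entry queries.

For $r\ge\sqrt d$ there is a cheaper test. Put $A_0:=A-(r/d)I$, so that $I+A=\nu I+A_0$. Then $\operatorname{tr}A_0=0$ and $0.99r\le\operatorname{tr}A_0^2\le1.21r$. Consider

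$$
S:=\frac1{n'}\sum_{l=2}^{n'+1}\big(\langle y_1,y_l\rangle^2-\nu\|y_1\|^2\big).
$$

Given $y_1$, this has mean $\frac12y_1^\intercal A_0y_1$ and variance $O(\|y_1\|^4/n')$. Its mean is therefore $0$ if $z_1=1$, and $\frac12\operatorname{tr}A_0^2\ge0.49r$ if $z_1=2$. In both cases its variance is $O(r+d^2/n')$.

Take $n'=\lceil C_1d^2/r^2\rceil$ and compare $S$ with $r/4$. Chebyshev's inequality gives success rate at least $0.9$, with $O(d^3/r^2)$ entry queries.

## III. QUANTUM ALGORITHM FOR CLUSTER ASSIGNMENT

### A. Overview

The algorithm tests Eq. (3) without reading out $H$, $P$ or $y_1$. Put

$$
B:=10\sqrt L,\qquad \gamma:=\frac1{B\sqrt d}.
$$

Entries are clipped to $[-B,B]$ when queried. Except with probability $1/(Nd)$, no entry is affected.

> **ALGORITHM 1.** Quantum cluster assignment.
> 1. Encode $\gamma X/\sqrt n$ in a unitary and $\gamma y_1$ in a state (step I).
> 2. Apply an approximation of $P$ to that state (step II).
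> 3. Estimate the squared norm of the result. Output $2$ if it exceeds $1.45\gamma^2r$, and $1$ otherwise (step III).

### B. Step I: Encoding the data

Two queries implement the rotation

$$
R:\ |l\rangle|j\rangle|0\rangle\mapsto|l\rangle|j\rangle\Big(\frac{X_{lj}}B|0\rangle+\sqrt{1-\frac{X_{lj}^2}{B^2}}\,|1\rangle\Big).
$$

Let $E_m$ map $|0\rangle$ to the uniform superposition over $m$ indices. The unitary $U:=(I\otimes E_d^\dagger\otimes I)\,R\,(E_n\otimes I\otimes I)$ satisfies

$$
\langle l,0,0|U|0,j,0\rangle=\gamma X_{lj}/\sqrt n .
$$

Applying the same rotation for $y_1$ to a uniform superposition over $j$ gives a state whose component with flag $0$ is $\gamma y_1$.

### C. Step II: Projection

Under Lemma 1, the singular values of $\gamma X/\sqrt n$ are at least $1.2\gamma$ on the range of $P$, and at most $1.005\gamma$ on its complement. We apply the threshold projector of Appendix B with threshold $1.1\gamma$, half-width $0.05\gamma$ and error $0.01\gamma$. The component with all flags $0$ becomes $\gamma\tilde Py_1$, where $\|\tilde P-P\|\le0.01\gamma$.

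### D. Step III: Assignment of the cluster

We estimate $p_{\rm f}:=\|\gamma\tilde Py_1\|^2$ by amplitude estimation, with $J=\lceil C/(\gamma\sqrt r)\rceil$ iterations of steps I and II. We take the median of $O(L)$ runs and compare it with $1.45\gamma^2r$.

## IV. ANALYSIS OF ERRORS AND RUNTIME

### A. Main result

**Theorem 1.** *Assume Eq. (1), and require each success rate below for every $A\in\mathcal A_r$.*

1. *Algorithm 1 has success rate at least $1-e^{-cr}-1/N$. It uses $O(L^3d/\sqrt r)$ entry queries and $\tilde O(d/\sqrt r)$ other gates.*
2. *Every quantum algorithm with success rate $2/3$ uses $\Omega(L^{-2}d/\sqrt r)$ entry queries.*
3. *A classical algorithm attains success rate $0.9$ with $O(\min\{d^2,d^3/r^2\})$ entry queries.*
4. *If a classical algorithm attains success rate $2/3$ with at most $Q$ entry queries and $Q'$ magnitude queries, then*
$$
Q+\frac{r^2}{d}\,Q'=\Omega\Big(L^{-14}\min\Big\{d^2,\frac{d^3}{r^2}\Big\}\Big).
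$$

*Parts 2 and 4 hold even if the whole point $y_1$ and all the other labels $z_2,\dots,z_N$ are given for free.*

For $r\le\sqrt d$, part 4 shows that magnitude queries do not lower the classical cost $\tilde\Theta(d^2)$.

Now let $N$ be polynomial in $d$, and let $r=d^\alpha$ with $0<\alpha<1$. Up to logarithms, the classical entry-query cost is the quantum cost raised to the power

$$
\frac{\min\{2,\ 3-2\alpha\}}{1-\alpha/2}.
$$

This power always exceeds $2$. Its maximum is $8/3$, at $\alpha=1/2$.

Part 3 was proved in Sec. II C. We prove part 1 here, and parts 2 and 4 in Sec. V.

### B. Error analysis

Suppose that no entry is clipped and that the conclusions of Lemma 1 hold. Since $\|\gamma y_1\|\le1$, we have $\big|\sqrt{p_{\rm f}}-\gamma\|Py_1\|\big|\le0.01\gamma$. Thus $p_{\rm f}\le1.24\gamma^2r$ if $z_1=1$, and $p_{\rm f}\ge1.66\gamma^2r$ if $z_1=2$.

For a large constant in $J$, the error in Eq. (B1) is at most $0.1\max\{p_{\rm f},\gamma^2r\}$. The median therefore falls on the correct side of the threshold, except with probability $1/(Nd)$. The failure probabilities sum to at most $e^{-cr}+1/N$.

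### C. Runtime

Step II uses $U$ and its inverse $O(L/\gamma)$ times. Step III repeats it $O(L/(\gamma\sqrt r))$ times. The number of queries is

$$
O\Big(\frac{L^2}{\gamma^2\sqrt r}\Big)=O\Big(\frac{L^3d}{\sqrt r}\Big).
$$

Each query comes with $\mathrm{poly}(L)$ other gates. This proves part 1.

## V. LOWER BOUNDS

Both proofs detach $y_1$ from the other data, one stretched direction at a time. We first give this reduction. We then bound the effect of a single direction, separately for quantum and classical algorithms.

### A. Reduction to one direction

Let $w_1,\dots,w_r$ be independent and uniform in $\{\pm1\}^d$, and put $A=d^{-1}\sum_kw_kw_k^\intercal$. Then $\operatorname{tr}A=r$. Applying Eq. (C1) to the $d$ rows of the matrix $(w_1,\dots,w_r)$ shows that $A\in\mathcal A_r$ with probability at least $0.99$. For this random $A$, an algorithm with success rate $2/3$ on $\mathcal A_r$ satisfies

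$$
\Pr[\text{output }2\mid z_1=2]-\Pr[\text{output }2\mid z_1=1]\ge0.32. \tag{4}
$$

Let $g_i,g_i'$ be standard Gaussian vectors and $s_{ik}$ standard Gaussian numbers, all independent. For $i\ge2$, generate

$$
y_i=\begin{cases}g_i+\sqrt{r/d}\;g_i'&(z_i=1),\\[2pt] g_i+d^{-1/2}\sum_ks_{ik}w_k&(z_i=2).\end{cases}
$$

Let $w_1',\dots,w_r'$ be fresh uniform sign vectors. In *hybrid $a$*, for $0\le a\le r$, generate

$$
y_1=g_1+d^{-1/2}\Big(\sum_{k\le a}s_{1k}w_k'+\sum_{k>a}s_{1k}w_k\Big),
$$

and let $\Pi_a$ be the probability of output $2$.

Hybrid $0$ is the case $z_1=2$. In hybrid $r$, the point $y_1$ is independent of the other data. By Appendix C 4, its law is within total variation distance $O(\sqrt{r/d})$ of $\mathcal N(0,\nu I)$. Equation (4) therefore gives

$$
\sum_{a=1}^r|\Pi_{a-1}-\Pi_a|\ge0.3. \tag{5}
$$

Fix $a$. Let $\mathcal S$ consist of $z_2,\dots,z_N$, all $g_i'$, all $|s_{ia}|$, and all $w_k,w_k',s_{ik}$ with $k\ne a$. Write $\sigma_i:=\operatorname{sgn}s_{ia}$ and $\tau:=w_a$. In hybrid $a-1$,

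$$
y_{ij}=b_{ij}+\lambda_i\sigma_i\tau_j+g_{ij}, \tag{6}
$$

where $b_{ij}$ and $\lambda_i$ are determined by $\mathcal S$. Here $\lambda_i=0$ for a point of cluster 1, and $\lambda_i=|s_{ia}|/\sqrt d$ otherwise. Hybrid $a$ differs only in that $y_1$ uses an independent copy of $\tau$.

The pair $(\mathcal S,y_1)$ has the same law in both hybrids, and we condition on it. In hybrid $a$, the vector $\tau$ remains uniform. In hybrid $a-1$, Bayes' rule gives it the density

$$
1+D(\tau):=\frac12\prod_j(1+h_j\tau_j)+\frac12\prod_j(1-h_j\tau_j),\qquad h_j:=\tanh\big(\lambda_1(y_{1j}-b_{1j})\big), \tag{7}
$$

with respect to the uniform law.

Let $F(\tau)$ be the probability of output $2$ given $\mathcal S$, $y_1$ and $\tau$. This function is the same in both hybrids. Hence $\Pi_{a-1}-\Pi_a$ is the average over $(\mathcal S,y_1)$ of

$$
\Delta:=\mathbb E_\tau[D(\tau)F(\tau)],
$$

where $\tau$ is uniform. We always have $|\Delta|\le1$ and $\mathbb E|D|\le2$.

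Call $(\mathcal S,y_1)$ *good* if, for all $i$ and $j$,

$$
\lambda_i\le B/\sqrt d,\qquad |b_{ij}|\le B\sqrt{r/d},\qquad |h_j|\le h:=B^2/\sqrt d. \tag{8}
$$

Each $b_{ij}$ is a centered Gaussian of variance at most $r/d$, and $|h_j|\le\lambda_1(\lambda_1+|g_{1j}|)$. A union bound shows that the pair is good except with probability $d^{-2}$. Bad pairs thus contribute at most $1/d$ to Eq. (5). It remains to bound $\Delta$ for a fixed good pair.

### B. Quantum algorithms

**Lemma 2.** *For a good pair and a quantum algorithm with $Q$ entry queries,*

$$
|\Delta|=O\big(L^4(Q^2/d^2+1/d)\big).
$$

*Proof.* For $i\ge2$, condition also on $\sigma_i$ and on $u_{ij}:=|y_{ij}-b_{ij}|$. These are independent of $\tau$. Except with probability $d^{-2}$, all $u_{ij}\le B$. It suffices to bound $\Delta$ in that case, with $F$ now denoting the probability under this further conditioning.

The remaining input consists of the signs $x_{ij}:=\operatorname{sgn}(y_{ij}-b_{ij})$. Given $\tau$, they are independent with means $c_{ij}\tau_j$, where

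$$
c_{ij}:=\sigma_i\tanh(\lambda_iu_{ij}),\qquad |c_{ij}|\le h.
$$

The probability of output $2$ is a multilinear polynomial $f(x)$ of degree at most $2Q$ (Appendix B). It takes values in $[0,1]$ on the solid cube, and $F(\tau)=f((c_{ij}\tau_j)_{ij})$.

Let $F_k(\tau)$ be the contribution of the terms of $f$ of degree $k$. For fixed $\tau$, the polynomial

$$
t\mapsto f\big((tc_{ij}\tau_j/h)_{ij}\big)=\sum_k t^kh^{-k}F_k(\tau)
$$

is bounded by $1$ on $[-1,1]$. Equation (C2) gives $|F_k(\tau)|\le(2Qh)^k/k!$. This is at most $2^{-k}$ for $k\ge4eQh$. Put

$$
q:=\lceil4eQh+2\log_2d\rceil,\qquad \tilde F:=\sum_{k\le q}F_k .
$$

Then $|F-\tilde F|\le d^{-2}$ on $\{\pm1\}^d$.

Using $\tau_j^2=1$, write $\tilde F$ as a multilinear polynomial of degree at most $q$. It is bounded by $2$ on $[-1,1]^d$. Therefore $\psi(t):=\tilde F(th_1/h,\dots,th_d/h)$ is bounded by $2$ on $[-1,1]$.

If $qh\le1$, Eqs. (7) and (C2) give

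$$
\big|\mathbb E[D\tilde F]\big|=\Big|\frac{\psi(h)+\psi(-h)}2-\psi(0)\Big|\le2\big(\cosh(qh)-1\big)\le2(qh)^2.
$$

Thus $|\Delta|\le2(qh)^2+2d^{-2}$, and this bound is trivial if $qh>1$. Finally, $(qh)^2=O(Q^2h^4+L^2h^2)$ and $h=O(L/\sqrt d)$. ∎

Substituting Lemma 2 into Eq. (5) and using $r\le d/L^5$, we obtain

$$
0.3\le O\big(rL^4Q^2/d^2+1/L\big).
$$

This proves part 2 of Theorem 1.

### C. Classical algorithms

The preceding proof revealed the signs $\sigma_i$. The classical proof keeps them hidden, and this gives the superquadratic gap. Put $Q_*:=Q+Q'r^2/d$.

**Lemma 3.** *For a good pair and a classical algorithm with $Q_*\le cd^2/L^{10}$,*

$$
|\Delta|=O\big(L^7\sqrt{Q_*/d^3}+d^{-2}\big).
$$

Part 4 of Theorem 1 follows from this lemma. Either $Q_*>cd^2/L^{10}$, or Eq. (5) gives $0.3\le O(rL^7\sqrt{Q_*/d^3}+1/d)$. We prove the lemma in three steps.

#### 1. The likelihood of a transcript

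Fix the coins of the algorithm. Split its queries to rows $i\ge2$ into *observations*. Each observation reveals either the magnitude of one entry, or the sign of an entry whose magnitude is already known. No observation is repeated.

Stop the algorithm, with output $1$, if it sees a magnitude above $B$. By Eqs. (1) and (8), $|b_{ij}|+\lambda_i\le1$. Stopping therefore changes $F$ by at most $d^{-2}$.

Let $V$ be the disjoint union of the rows $2,\dots,N$ and the columns $1,\dots,d$. Regard observation $t$ as an edge $e_t=\{i,j\}$ on $V$. For $T\subseteq V$, let $\chi_T$ be the product of the signs $\sigma_i$ and $\tau_j$ over the rows and columns in $T$.

Given $(\sigma,\tau)$, the entries in Eq. (6) are independent. Given also the past, observation $t$ has one of two densities $\varrho_\pm$, according to whether $\chi_{e_t}=\pm1$. Write

$$
\varrho_\pm=\bar\varrho\,(1\pm\xi_t),\qquad \bar\varrho:=\tfrac12(\varrho_++\varrho_-).
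$$

Then $|\xi_t|\le\frac12|\ln(\varrho_+/\varrho_-)|$.

Let $\bar{\mathbb E}$ denote expectation when each observation is drawn from its density $\bar\varrho$. Under this law, $\xi_t$ has conditional mean zero. The true transcript has density $\prod_t(1+\xi_t\chi_{e_t})$ with respect to this law. Define

$$
Y_T^t:=\mathbb E_{\sigma,\tau}\Big[\chi_T\,D(\tau)\prod_{s\le t}(1+\xi_s\chi_{e_s})\Big],
$$

with $\sigma$ and $\tau$ uniform. Then

$$
Y_T^t=Y_T^{t-1}+\xi_tY_{T\triangle e_t}^{t-1},\qquad |\Delta|\le\bar{\mathbb E}\,|Y_\emptyset^{\rm end}|+2d^{-2}. \tag{9}
$$

By Eq. (7), $Y^0_T=\prod_{j\in T}h_j$ if $T$ is a nonempty set of columns of even size. Otherwise $Y_T^0=0$.

Set

$$
\epsilon:=(Nd)^{-5},\qquad \rho:=\epsilon^{-2},\qquad p:=2\log_2\rho=O(L).
$$

We need a bound $\beta_t$, fixed before observation $t$, on the conditional $L^p$ norm of $\xi_t$. The entry in question has law $\mathcal N(\mu,1)$ with $\mu=b_{ij}\pm\lambda_i$.

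* Its magnitude $u$ has density proportional to $e^{-u^2/2}e^{-\mu^2/2}\cosh(\mu u)$, with a constant independent of $\mu$. The logarithmic derivative in $\mu$ is at most $|\mu|(1+u^2)$ in absolute value. Hence $|\xi_t|\le\lambda_i(|b_{ij}|+\lambda_i)(1+u^2)$. Since $\|1+u^2\|_p=O(p)$, we may take $\beta_t=CL^2\sqrt r/d$.
* Given $u\le B$, its sign has probabilities $e^{\pm\mu u}/(2\cosh\mu u)$. The logarithmic derivative is at most $2B$ in absolute value. We may take $\beta_t=2h$.

Give the edge $e_t$ the weight $m_t:=4p\beta_t^2$. This is $O(L^5r/d^2)$ for a magnitude and $O(L^3/d)$ for a sign. Let $M_{ij}$ be the total weight of the edges joining row $i$ to column $j$. Each entry receives at most two observations, so every transcript satisfies

$$
\|M\|_{\rm F}^2\le2\sum_tm_t^2\le\zeta:=CL^{10}Q_*/d^2\le\tfrac12. \tag{10}
$$

The last inequality is the hypothesis of the lemma.

#### 2. Removing adaptivity

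We compare $(Y^t_T)^2$ with a positive quantity $Z^t_T$ that depends only on the weighted graph. Put $\omega:=4h^2$, so that $\epsilon\le\omega\le1$. Give each column the vertex weight $\omega$ and each row the vertex weight $\epsilon$. For $T\neq\emptyset$, let $Z_T^0$ be the product of the vertex weights in $T$. Put $Z^0_\emptyset:=\epsilon$, and define

$$
Z_T^t:=Z_T^{t-1}+m_tZ_{T\triangle e_t}^{t-1}. \tag{11}
$$

For every $T$ and every row–column pair $e$,

$$
Z^t_{T\triangle e}\le\rho\,Z^t_T. \tag{12}
$$

Indeed, this holds at $t=0$, and Eq. (11) preserves it.

We claim that

$$
\Psi_t:=\sum_{T\subseteq V}\big((Y^t_T)^2/Z^t_T\big)^{p/2}
$$

is a supermartingale under $\bar{\mathbb E}$. Condition on the first $t-1$ observations, which determine $e_t$ and $m_t$. Write

$$
T':=T\triangle e_t,\qquad R_T:=\frac{(Y_T^{t-1})^2}{Z_T^{t-1}},\qquad \theta_T:=\frac{m_tZ^{t-1}_{T'}}{Z^t_T}\in(0,1).
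$$

Apply Eq. (C3) to Eq. (9), using $(p-1)\beta_t^2\le m_t/4$. Convexity of $x^{p/2}$ then gives

$$
\bar{\mathbb E}\Big[\Big(\frac{(Y_T^t)^2}{Z_T^t}\Big)^{p/2}\,\Big|\,\text{past}\Big]
\le\Big((1-\theta_T)R_T+\theta_T\frac{R_{T'}}4\Big)^{p/2}
\le(1-\theta_T)R_T^{p/2}+2^{-p}\theta_TR_{T'}^{p/2}. \tag{13}
$$

By Eq. (12),

$$
\frac{\theta_T}{\theta_{T'}}=\frac{Z^{t-1}_{T'}}{Z^{t-1}_T}\cdot\frac{Z^t_{T'}}{Z^t_T}\le\rho^2=2^p.
$$

The last term in Eq. (13) is therefore at most $\theta_{T'}R_{T'}^{p/2}$. The map $T\mapsto T'$ is a bijection, so summing over $T$ proves the claim.

Initially, $\Psi_0\le(1+2^{-p})^d-1\le1$. The number of observations is bounded, so $\bar{\mathbb E}\Psi_{\rm end}\le1$. Keeping only $T=\emptyset$ and applying Jensen's inequality, we obtain

$$
\bar{\mathbb E}\,|Y^{\rm end}_\emptyset|\le\sup_{\text{transcripts}}\sqrt{Z^{\rm end}_\emptyset}. \tag{14}
$$

#### 3. Counting subgraphs

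Fix a transcript. For a set $G$ of its edges, let $\partial G$ be the set of vertices of odd degree. Expanding Eq. (11) gives

$$
Z_\emptyset^{\rm end}=\sum_GZ^0_{\partial G}\prod_{t\in G}m_t.
$$

Each $G$ is an edge-disjoint union of cycles and of $|\partial G|/2$ paths, in which every vertex of $\partial G$ occurs once as an endpoint. Two parallel edges count as a cycle.

Weight a cycle by the product of its edge weights. Weight a path by the product of its edge weights and its two endpoint weights. Let $\mathcal C$ and $\mathcal P$ be the total weights of all cycles and of all paths. Choosing one decomposition for each $G$ gives

$$
Z_\emptyset^{\rm end}\le e^{\mathcal C}\big(\epsilon+e^{\mathcal P}-1\big).
$$

Here the term $\epsilon$ accounts for $\partial G=\emptyset$.

We bound cycles and paths by walks and use Eq. (10):

$$
\mathcal C\le\sum_{k\ge1}\operatorname{tr}(M^\intercal M)^k\le\sum_{k\ge1}\zeta^k\le1,
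$$

$$
\mathcal P\le\omega^2\sum_{k\ge1}\mathbf 1^\intercal(M^\intercal M)^k\mathbf 1+\epsilon(N+d)\sum_{k\ge1}\zeta^{k/2}\le2\omega^2d\zeta+3\epsilon(N+d).
$$

In the bound on $\mathcal P$, the first sum covers paths between two columns, and the second covers paths with a row as an endpoint.

Since $\omega^2d=O(L^4/d)$, we have $\mathcal P\le1$. Consequently,

$$
Z_\emptyset^{\rm end}=O\big(L^4\zeta/d+d^{-4}\big)=O\big(L^{14}Q_*/d^3+d^{-4}\big).
$$

Equations (9) and (14) now give Lemma 3. This completes the proof of Theorem 1. ∎

## VI. DISCUSSIONS

Theorem 1 also gives the cost of one $\delta$-EM iteration on this family, when its result is read at a single point. The E step of Ref. [2] picks a label whose square GMM distance is within $\delta$ of the minimum. We take this distance with the inverse covariance, so that it equals $-2\ln(\pi^k\mathcal N(y;\mu^k,\Sigma^k))$ up to a constant.

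Suppose that $N\ge d^4$ and that the M step is applied to the correct partition of $y_2,\dots,y_N$. Except with probability $e^{-\Omega(d)}$, the estimated parameters have errors $O(\sqrt{d/N})$, measured in operator norm for the covariances, and $\|y_1\|^2\le4d$. Both distances of $y_1$ are then within $O(d^{3/2}/\sqrt N)\le1/2$ of their true values.

The wrong label can thus be picked only if its likelihood ratio against the correct label is at least $e^{-(\delta+1)/2}$. Let $f_1,f_2$ be the component densities. Markov's inequality, applied to the square root of this ratio, bounds the probability by

$$
e^{(\delta+1)/4}\int\sqrt{f_1f_2}\ \le\ e^{(\delta+1)/4-cr}.
$$

The last step holds because the variances differ by a constant factor in $r$ common eigendirections. For $\delta\le cr$, the $\delta$-EM label therefore equals $z_1$ except with probability $e^{-\Omega(r)}$. Our lower bounds allow the other labels to be given. Reproducing the $\delta$-EM label with probability $3/4$ hence has the query costs in Theorem 1.

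The result has three limits:

* It concerns one label. The q-EM algorithm also outputs the covariance matrices, and writing them out takes order $d^2$ time. When many labels are needed, a classical algorithm can reuse $P$, and the advantage shrinks.
* The quantum lower bound counts entry queries. It does not cover quantum access to precomputed exact norms, which Ref. [2] assumes and Algorithm 1 does not need.
* The power $8/3$ is the maximum within the family (2). We make no claim about the maximum over all GMMs.

## VII. CONCLUSION

We have determined, up to logarithms, the quantum and classical entry-query costs of labeling one point of the mixture (2), under the conditions (1). For $r=\sqrt d$ and $N$ polynomial in $d$, the optimal quantum algorithm makes $\tilde\Theta(d^{3/4})$ queries, fewer than the number of coordinates of the point. Every classical algorithm needs $\tilde\Omega(d^2)$ queries, even with exact row norms and length-squared sampling. Clusters that differ in covariance thus admit a provable superquadratic speedup, which an algorithm obtains by avoiding covariance tomography.

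## APPENDIX A: BIG $O$ NOTATION

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute, and $C_0$ is chosen after all of them. A tilde on $O$, $\Omega$ or $\Theta$ hides a fixed power of $L$.

## APPENDIX B: QUANTUM PRELIMINARIES

**Amplitude estimation** [13]. Suppose that a circuit produces a flag with probability $p_{\rm f}$. With $O(J)$ uses of the circuit and its inverse, one obtains $\tilde p_{\rm f}$ such that, with probability at least $8/\pi^2$,

$$
|\tilde p_{\rm f}-p_{\rm f}|\le2\pi\sqrt{p_{\rm f}}/J+\pi^2/J^2. \tag{B1}
$$

**Singular value threshold projectors** [12]. Suppose that a block of a unitary $U$ has no singular value in $(t-w,t+w)\subset(0,1)$. Let $P$ project onto the right singular vectors of the block with singular value above $t$. With $O(w^{-1}\ln(1/\eta))$ uses of $U$, $U^\dagger$ and the reflections defining the block, one can block-encode an operator within $\eta$ of $P$.

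**Polynomial method** [14]. Suppose that the answer at each oracle address depends on one input sign. The acceptance probability of a $Q$-query quantum algorithm is then a multilinear polynomial of degree at most $2Q$ in those signs.

## APPENDIX C: INEQUALITIES FOR THE ANALYSIS

**1. Covariance estimation** [18]. Let $x_1,\dots,x_n\in\mathbb R^m$ be independent and identically distributed, with $n\ge m$. Suppose that they are centered and have sub-Gaussian norm $O(1)$. With probability at least $1-2e^{-m}$,

$$
\Big\|\frac1n\sum_lx_lx_l^\intercal-\mathbb E\,x_1x_1^\intercal\Big\|\le C\sqrt{m/n}. \tag{C1}
$$

**2. Coefficients of bounded polynomials.** Let $\sum_{k\le n}a_kt^k$ be bounded by $1$ in absolute value on $[-1,1]$. V. A. Markov's inequality [19] bounds $|a_k|$ by the absolute value of the corresponding coefficient of the Chebyshev polynomial $T_n$ or $T_{n-1}$, according to parity. In particular,

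$$
|a_k|\le n^k/k!. \tag{C2}
$$

**3. A moment inequality** [20]. Let $p\ge2$, $\mathbb E\xi=0$ and $\|\xi\|_p\le\beta$. For real $x$ and $x'$,

$$
\|x+\xi x'\|_p^2\le x^2+(p-1)\beta^2x'^2. \tag{C3}
$$

This is immediate for $x=0$. Otherwise, put $\varphi(t):=\|x+t\xi x'\|_p^2$. Then $\varphi'(0)=0$. Differentiating twice, dropping a nonpositive term and applying Hölder's inequality gives $\varphi''\le2(p-1)\beta^2x'^2$, which proves Eq. (C3).

**4. The last hybrid.** Let $g$ and $g'$ be standard Gaussians and $w$ a uniform sign, all independent. The first three moments of $w$ and $g'$ agree. Taylor expansion of the Gaussian density in $L^1$ therefore shows that $g+tw$ and $g+tg'$ are at total variation distance $O(t^4)$.

In hybrid $r$, condition on $s=(s_{11},\dots,s_{1r})$. Replace the $rd$ signs in $y_1$ by Gaussians, one at a time. This costs $O(\sum_ks_{1k}^4/d)$ in total variation and yields the law $\mathcal N(0,(1+\|s\|^2/d)I)$. By Pinsker's inequality, that law is within $O\big(|\|s\|^2-r|/\sqrt d\big)$ of $\mathcal N(0,\nu I)$. Averaging over $s$ gives total distance $O(r/d+\sqrt{r/d})=O(\sqrt{r/d})$.
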